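# A Counting Proof of the Performance Bound for Expert Advice in Reactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exploration-exploitation experts method of de Farias and Megiddo follows one expert at a time, in phases of growing length, in an environment that may react to its actions. Their main theorem says that, with high probability, the method earns nearly the best average reward that any expert has sustained. We prove this theorem by a deterministic count of phases, followed by one application of Hoeffding's inequality. The resulting bound is stronger than the original: the admissible frequency of exploration is linear in the tolerance rather than quadratic. The same count covers phases of constant length. We also derive the finite-time and asymptotic comparisons with the value of the best expert.

**Keywords:** Experts algorithms, reactive environments, exploration and exploitation, pathwise performance bounds.

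## 1. Introduction

A shop that tries a new pricing policy also changes how its customers and competitors behave. To learn what the policy is worth, the shop must keep it for a while and record what it earns. If several policies are available, a natural plan is to use the one with the best record most of the time, and now and then to try one at random.

De Farias and Megiddo (2004, 2005, 2006) formalized this plan as the *Exploration-Exploitation Experts method* (EEE). We write [DM] for the 2006 paper and use the consecutive numbering of its manuscript version. Theorem 1 of [DM] states that, in every environment, EEE is unlikely to fall far below $V$, the highest average reward that a single expert has sustained since a given phase. Their guarantees against the value of the best expert rest on this theorem.

The proof in [DM] bounds the time spent on experts whose averages finish well below $V$. It separates these experts into two classes and solves a quadratic inequality to limit how quickly an average can fall. It then converts a fraction of phases into a fraction of stages, using a second tolerance parameter.

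Our proof needs neither the classes, nor the estimate on falling averages, nor the second tolerance. It counts the phases that *end* with their expert's average below $V$. Averages start at zero, so these are fewer than the phases that *begin* with their expert's average below $V$. After the initial period, only exploration phases can begin that way. The total reward is at least $V$ times the number of stages in all the remaining phases. The argument also closes a gap in the original proof, described in Example 1.

The benchmark $V$, the observation that exploitation avoids experts below it, and the use of Hoeffding's inequality are taken from [DM]. A level below which a good arm's average never drops also appears in the analysis of greedy stochastic bandits by Bayati et al. (2020), which Jedor et al. (2021) extended. Examining the last occasion on which something happened is an old device for greedy rules (e.g., Graham, 1966). Poland and Hutter (2005) and Arora et al. (2012) study reactive environments with other algorithms and benchmarks. We know of no earlier simplification of the proof in [DM]. Our contribution is the count in Lemma 9.

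Section 2 recalls the method, and section 3 states the main bound. Sections 4 and 5 pass from observed averages to values of experts. Section 6 treats phases of constant length. Proofs are in the appendices; sections A.1 and A.2 contain the entire proof of the main theorem.

## 2. The Exploration-Exploitation Method

At stage $s$ the agent takes an action $a_s$, the environment takes a state $b_s$, and the agent earns $R(a_s,b_s)\in[0,u]$. The environment and each of $r$ experts are possibly randomized rules that depend on the history of actions and states.

EEE groups the stages into *phases* and follows a single expert throughout each phase. Let $N_e(j)$ count the phases, among the first $j$, in which expert $e$ is followed. Let $M_e(j)$ be the reward per stage over those phases, with $M_e(j)=0$ if there are none. Numbers $p_1,p_2,\ldots\in[0,1]$ are fixed in advance, and the expert for phase $j$ is selected as follows, using fresh randomness.

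- **Exploration.** With probability $p_j$, the expert is drawn uniformly from $\{1,\ldots,r\}$.
- **Exploitation.** Otherwise, the expert is a maximizer of $M_e(j-1)$. The rule for ties does not matter here.

Except in section 6 and Lemma 9, the $k$th phase of each expert lasts $k$ stages. We write $M(i)$ for the agent's reward per stage over the first $i$ phases.

## 3. Bounds Based on Actual Expert Performance

For integers $0\le i_0<i$, let $Z_{i_0,i}$ be the number of exploration phases among $i_0+1,\ldots,i$. It is a sum of independent indicators. Put

$$
\bar Z_{i_0,i}=\mathrm E[Z_{i_0,i}]=\sum_{j=i_0+1}^{i}p_j,
\qquad
V_{i_0,i}=\max_e\ \min_{i_0+1\le j\le i}M_e(j).
$$

**Theorem 1** *In every run of EEE,*

$$
M(i)\ \ge\ V_{i_0,i}-2u\sqrt r\;\frac{i_0+Z_{i_0,i}}{i}. \tag{1}
$$

*Consequently, if $\epsilon>0$ and $\bar Z_{i_0,i}\le B:=\frac{i\epsilon}{2u\sqrt r}-i_0$, then*

$$
\Pr\big(M(i)\le V_{i_0,i}-\epsilon\big)\le\exp\Big(-\frac2i\big(B-\bar Z_{i_0,i}\big)^2\Big). \tag{2}
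$$

The main theorem of [DM] is the weaker statement with $\frac{\epsilon}{8u}B$ in place of $B$ and $\frac1{2i}$ in place of $\frac2i$.

**Corollary 2 ([DM, Theorem 1])** *If $\epsilon>0$ and $\bar Z_{i_0,i}\le\frac{i\epsilon^2}{16\sqrt r u^2}-\frac{i_0\epsilon}{8u}$, then*

$$
\Pr\big(M(i)\le V_{i_0,i}-\epsilon\big)\le
\exp\left(-\frac1{2i}\Big(\frac{i\epsilon^2}{16\sqrt r u^2}-\frac{i_0\epsilon}{8u}-\bar Z_{i_0,i}\Big)^2\right).
$$

Since (1) holds in every run, we can also take limits in it directly.

**Corollary 3 ([DM, Corollary 3])** *If $\bar Z_{0,i}/i\to0$, then with probability one*

$$
\liminf_{i\to\infty}M(i)\ \ge\ \max_e\liminf_{i\to\infty}M_e(i).
$$

*The left side is unchanged if the agent's average is taken after every stage rather than every phase.*

One point needs care in any proof of these results. The proof in [DM] treats all phases of an expert after the last time its average was at least $V_{i_0,i}$ as exploration phases. The first of them, however, can be an exploitation phase. The following example, which is not used later, shows that this phase matters.

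**Example 1** *Let $r=2$, $u=1$, $i_0=2$ and $i=100$, with $p_1=p_2=1$ and $p_j=0$ for $j>2$. Expert 1 always earns $0.999$. Expert 2 earns $1$ when followed in the first $4852$ stages of the process, and $0$ afterwards.*

*With probability $1/2$, the first two phases try both experts. Then expert 2 is exploited in phases $3,\ldots,100$. The last of these occupies stages $4853,\ldots,4951$ and takes its average from $1$ to $0.98$. Here $V_{2,100}=0.999$ and $M(100)<0.981$. Otherwise one expert is followed throughout, its average never increases, and $M(100)=V_{2,100}$.*

*Thus $\mathrm E[V_{2,100}-M(100)]>0.009$, whereas the expectation bound [DM, Theorem 2] would give at most $\epsilon+6/5100$ for every $\epsilon>0$. That bound therefore fails as stated in the manuscript.*

Taking expectations in (1) gives a valid substitute:
$\mathrm E[V_{i_0,i}-M(i)]\le 2u\sqrt r\,(i_0+\bar Z_{i_0,i})/i$.

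## 4. The Value of an Expert

Observed averages depend on the run. To assess an expert independently of the run, [DM] ask what it can secure after an arbitrary past.

**Definition 4** *Fix $\tau>0$. Let $G_e(s)$ be the infimum, over all possible histories, of the expected reward per stage from following $e$ for the next $s$ stages. A pair $(\mu,c)$ with $c\ge0$ is a* guarantee *for $e$ if*

$$
G_e(s)\ge\mu-c/s^\tau\qquad(s=1,2,\ldots).
$$

*The $\tau$-value $\mu_e^\tau=\sup_c\inf_s\{G_e(s)+c/s^\tau\}$ is the supremum of $\mu$ over all guarantees for $e$.*

Every guarantee has $\mu\le u$. The finite-time bounds of [DM] are stated for a guarantee $(\mu_e^\tau,c_\tau)$. We allow any guarantee, so the supremum need not be attained.

## 5. Bounds Based on Expected Expert Performance

With enough exploration, an expert's average is unlikely to be much below its guarantee. The proof of this fact follows the plan of [DM] and is included for completeness. Write $t=\min(\tau,1)$.

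**Theorem 5** *Let $(\mu,c)$ be a guarantee for $e$, and let $\epsilon>0$. If $\bar Z_{0,i}\ge\frac{4r}3\big(\frac{4c}{\epsilon(2-t)}\big)^{1/t}$, then*

$$
\Pr\Big(\inf_{j\ge i}M_e(j)<\mu-\epsilon\Big)\le\frac{18u^2}{\epsilon^2}\exp\Big(-\frac{\epsilon^2\bar Z_{0,i}}{32u^2r}\Big).
$$

This implies [DM, Theorem 6], which has $33$ and $43$ in place of $18$ and $32$. Combining it with Theorem 1 gives a finite-time comparison with any expert, in particular the best one.

**Corollary 6** *Let $(\mu,c)$ be a guarantee for some expert, and let $\epsilon>0$. If*

$$
\bar Z_{0,i_0}\ge\frac{4r}3\Big(\frac{12c}{\epsilon(2-t)}\Big)^{1/t}
\quad\text{and}\quad
\bar Z_{i_0,i}\le B':=\frac{i\epsilon}{3u\sqrt r}-i_0,
$$

*then*

$$
\Pr\big(M(i)\le\mu-\epsilon\big)\le\frac{162u^2}{\epsilon^2}\exp\Big(-\frac{\epsilon^2\bar Z_{0,i_0}}{288u^2r}\Big)+\exp\Big(-\frac2i\big(B'-\bar Z_{i_0,i}\big)^2\Big).
$$

The event is empty unless $\epsilon\le u$. Hence this implies [DM, Corollary 7], which has $297$, $387$, $\frac1{2i}$ and $\frac{\epsilon}{12u}B'$ in place of $162$, $288$, $\frac2i$ and $B'$.

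**Corollary 7 ([DM, Corollaries 8 and 9])** *If $\bar Z_{0,i}\to\infty$, then with probability one $\liminf_iM_e(i)\ge\mu_e^\tau$ for every $e$. If also $\bar Z_{0,i}/i\to0$, then with probability one*

$$
\liminf_{i\to\infty}M(i)\ge\max_e\mu_e^\tau .
$$

## 6. Constant Phase Lengths

The count behind Theorem 1 does not depend on the lengths of the phases. When they are all equal, the factor $2\sqrt r$ disappears.

**Theorem 8** *If every phase lasts $L$ stages, then in every run*

$$
M(i)\ge V_{i_0,i}-u\,\frac{i_0+Z_{i_0,i}}i .
$$

*Moreover, (2) holds with $B=i\epsilon/u-i_0$ whenever $\epsilon>0$ and $\bar Z_{i_0,i}\le B$.*

This implies [DM, Theorem 14]. The threshold there is $\frac{\epsilon}{4u}\big(\frac{i\epsilon}{2u}-i_0\big)$, which is at most $B$ when it is nonnegative and $\epsilon\le u$.

## Appendix A. Proofs for Linearly Increasing Phases

### A.1 Counting Phases

In sections A.1 and A.2 we abbreviate $V=V_{i_0,i}$, $Z=Z_{i_0,i}$ and $\bar Z=\bar Z_{i_0,i}$.

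**Lemma 9** *Let the phase lengths be arbitrary. If the first $i$ phases have $T$ stages in total, and the longest has $\ell$ stages, then*

$$
M(i)\ge V-u\,(i_0+Z)\,\ell/T .
$$

**Proof** Fix the first $i$ phases of a run. We may assume $V>0$. Call an expert *low* when its current average is less than $V$. A phase *begins low* if the expert it follows is low just before it, and *ends low* if that expert is low just after it.

An expert attaining the maximum in $V$ is not low after any of the phases $i_0+1,\ldots,i$. So no exploitation phase later than $i_0+1$ begins low, and at most $i_0+1+Z$ phases begin low. Each phase changes the number of low experts by

$$
\mathbf 1\{\text{it ends low}\}-\mathbf 1\{\text{it begins low}\}.
$$

That number starts at $r$ and finishes at most at $r-1$. Hence **at most $i_0+Z$ phases end low**.

Mark the stages of all phases that do not end low. At an expert's last marked stage, its average is at least $V$, and this average is taken over a set of stages that includes all its marked ones. Since later rewards are nonnegative, each expert's total reward is at least $V$ times its number of marked stages. Summing over the experts gives

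$$
T\,M(i)\ge V\big(T-(i_0+Z)\ell\big).
$$

Divide by $T$ and use $V\le u$. □

### A.2 Proof of Theorem 1 and Corollary 2

We use Hoeffding's (1963) inequality: a sum $X$ of at most $n$ independent indicators satisfies $\Pr(X\ge\mathrm E[X]+x)\le\exp(-2x^2/n)$ for $x\ge0$.

**Proof of Theorem 1** Let $N_e=N_e(i)$ and $Q=\sum_eN_e^2$. Then

$$
\ell=\max_eN_e\le\sqrt Q,\qquad i=\sum_eN_e\le\sqrt{rQ},\qquad T=\sum_e\frac{N_e(N_e+1)}2\ge\frac Q2,
$$

where the middle inequality is Cauchy–Schwarz. Thus $\ell/T\le2\sqrt r/i$, and Lemma 9 gives (1). By (1), the event $M(i)\le V-\epsilon$ implies $Z\ge B$. Hoeffding's inequality with $x=B-\bar Z$ gives (2). □

**Proof of Corollary 2** If $\epsilon>u$, the event is empty. Otherwise the hypothesis reads $0\le\bar Z\le\frac{\epsilon}{8u}B$. Hence $B-\bar Z\ge\frac{\epsilon}{8u}B-\bar Z\ge0$, and the claim follows from (2). □

### A.3 Proof of Corollary 3

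**Proof** The strong law of large numbers for independent, uniformly bounded variables gives $Z_{0,i}/i\to0$ with probability one. On this event, (1) yields

$$
\liminf_{i\to\infty}M(i)\ge\max_e\inf_{j>i_0}M_e(j)
$$

for every $i_0$. Now let $i_0\to\infty$.

The first $i$ phases have $T\ge Q/2\ge i^2/(2r)$ stages, and the next phase has at most $i+1$. During that phase the agent's average therefore differs from $M(i)$ by at most $2ru(i+1)/i^2$, which tends to zero. □

### A.4 Proof of Theorem 5

We use two standard inequalities.

- *Hoeffding–Azuma* (see Cesa-Bianchi and Lugosi, 2006, Appendix A). Let $D_1,\ldots,D_n$ be martingale differences such that, given the past, $D_k$ lies in an interval of nonrandom length $d_k$. Then $\Pr(\sum_kD_k\ge x)\le\exp(-2x^2/\sum_kd_k^2)$ for $x\ge0$.
- *Chernoff* (see Motwani and Raghavan, 1995, Chapter 4). A sum $X$ of independent indicators with $\mathrm E[X]=\lambda$ satisfies $\Pr(X<(1-\theta)\lambda)\le\exp(-\theta^2\lambda/2)$ for $0<\theta<1$.

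**Proof** Put $\delta=\epsilon/u$, $\lambda=\bar Z_{0,i}/r$ and $m=3\lambda/4$. The claim is trivial unless $\delta\le1$ and $m>0$. The hypothesis says that $c/m^t\le\epsilon(2-t)/4$.

Among the first $i$ phases, the number that explore $e$ is a sum of independent indicators with mean $\lambda$. Hence

$$
\Pr(N_e(i)<m)\le\exp(-\lambda/32). \tag{3}
$$

Let $Y_k$ be the total reward of the $k$th phase of $e$, and let $\mathcal F_k$ describe the run up to the selection of $e$ for that phase. If there is no such phase, let $Y_k=0$ and let $\mathcal F_k$ describe the whole run. The variables $D_k=\mathrm E[Y_k\mid\mathcal F_k]-Y_k$ are martingale differences with $d_k=ku$. Whenever the phase exists, the guarantee gives $\mathrm E[Y_k\mid\mathcal F_k]\ge k\mu-ck^{1-t}$.

Fix an integer $n\ge m$ and put $s_n=n(n+1)/2$. By concavity of $x^{1-t}$, and since $2^t(2-t)\le(1+t)(2-t)\le3$,

$$
\frac c{s_n}\sum_{k=1}^nk^{1-t}\le c\Big(\frac2{n+1}\Big)^t\le\frac{2^t(2-t)\epsilon}4\le\frac{3\epsilon}4 .
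$$

So if $e$ completes an $n$th phase with average below $\mu-\epsilon$, then $\sum_{k\le n}D_k\ge s_n\epsilon/4$. Since $\sum_{k\le n}k^2\le ns_n$, this has probability at most

$$
\exp\big(-\delta^2s_n/(8n)\big)\le\exp(-n\delta^2/16).
$$

Sum over $n\ge m$, using $1/(1-\exp(-x))\le1+1/x$, and add (3). The probability in the theorem is at most

$$
\Big(1+\frac{16}{\delta^2}\Big)\exp\Big(-\frac{3\lambda\delta^2}{64}\Big)+\exp\Big(-\frac\lambda{32}\Big)\le\frac{18}{\delta^2}\exp\Big(-\frac{\lambda\delta^2}{32}\Big).\qquad\square
$$

### A.5 Proof of Corollaries 6 and 7

**Proof of Corollary 6** Let $e$ have the guarantee $(\mu,c)$. If $M(i)\le\mu-\epsilon$, then either $\inf_{j\ge i_0}M_e(j)<\mu-\epsilon/3$ or $M(i)\le V_{i_0,i}-2\epsilon/3$. Apply Theorem 5 to the first event and Theorem 1 to the second. □

**Proof of Corollary 7** Fix a guarantee $(\mu,c)$ for $e$ and $\epsilon>0$. Theorem 5 applies for all large $i$, and its bound tends to zero. Thus $\liminf_jM_e(j)\ge\mu-\epsilon$ with probability one. Let $\mu\to\mu_e^\tau$ and $\epsilon\to0$ along sequences to obtain the first claim. The second then follows from Corollary 3. □

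## Appendix B. Proof for Phases of Fixed Length

**Proof of Theorem 8** Apply Lemma 9 with $\ell/T=1/i$. The event $M(i)\le V_{i_0,i}-\epsilon$ then implies $Z_{i_0,i}\ge i\epsilon/u-i_0$, and Hoeffding's inequality gives the probability bound. □
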